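# The Price of Convexity: Logarithmically Many Extra Steps Make the Linear Heuristic for DP-SGD a Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinke et al. (2025) estimate the privacy of the last iterate of DP-SGD by treating the losses as linear. They also show that a convex problem can leak more than this estimate. We determine how much more.

Fix the noise multiplier $\sigma$, and scale the sampling rate so that the privacy level stays constant as the number of steps $T$ grows. Then the worst smooth convex problem with a stable step size leaks as much as $T+\Theta(\sigma^{-2}\log T)$ steps on linear losses. The constant lies between $1/30$ and $1/2$. The upper bound holds in every dimension and needs neither a bounded domain nor strong convexity. The lower bound holds in dimension two.

Thus the heuristic gives the worst-case privacy curve with error $\Theta(\log T/T)$. The full batch approximation typically has error $\Theta(T^{-1/2})$, and composition has error $\Theta(1)$. We also prove an explicit privacy guarantee for all parameter values.

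## 1 Introduction

The privacy of DP-SGD (Bassily et al., 2014; Abadi et al., 2016) is usually computed by composition, which protects every iterate. When only the final model is released, Steinke et al. (2025) suggest computing it as if the losses were linear. The final model then reveals just a noisy count of how often an example was sampled.

This heuristic is not an upper bound, even for convex problems. Steinke et al. beat it with a quadratic regularizer. In their computations, however, the violation is at most 3% once the heuristic is maximized over shorter runs. They take this as evidence that it approximates many convex losses well. We measure its error in its own units.

> How many extra steps must the linear heuristic be charged before it bounds every smooth convex problem?

### 1.1 Background & Related Work

The privacy of linear losses was computed by Choquette-Choo et al. (2024) and Steinke et al. (2025). For general non-convex losses, hiding the intermediate iterates need not help at all (Annamalai, 2024; Cebere et al., 2024; Steinke et al., 2025).

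For smooth convex losses, the main tool is amplification by iteration (Feldman et al., 2018). It yields guarantees that stay bounded as $T$ grows (Ye & Shokri, 2022; Altschuler & Talwar, 2022; Bok et al., 2024; Chien & Li, 2025). Those guarantees rely on strong convexity or a bounded domain, which make the algorithm forget old steps. Unconstrained linear losses forget nothing, and their advantage comes from hiding *when* an example was sampled. For Poisson sampling without either assumption, we know of no earlier bound that improves on the leading term of composition in the regime studied here.

We use several classical ideas. Postponing an example's influence to later steps comes from Feldman et al. (2018). Our reduction to one dimension is a Gaussian symmetrization in the style of Ehrhard (1983); Gopi et al. (2022) used isoperimetry for the privacy curve of the exponential mechanism. Our logarithm comes from the correspondence between convex minorants and permutation cycles (Spitzer, 1956; Abramson & Pitman, 2011). The same harmonic sum appears in isotonic regression (Soloff et al., 2019).

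### 1.2 Our Contributions

We show that $\Theta(\sigma^{-2}\log T)$ extra steps are necessary and sufficient (Theorem 1). For all parameter values, we show that the KL overhead of subsampling is paid at most $1+\ln T$ times, whereas composition pays it $T$ times (Theorem 2).

We also show that the quadratic counterexample of Steinke et al. is worth only $O(1)$ extra steps (Proposition 3). Our counterexample gains its logarithm by using a regularizer to measure the variance of the trajectory at many time scales.

**Implications:** The heuristic differs from the full batch approximation by a term of order $T^{-1/2}$, caused by the fluctuation of the binomial count. Our bounds are fine enough to show that this term is also exactly the second-order term of the convex worst case.

## 2 Convex Privacy Analysis

Starting from a fixed $\mathbf m_0\in\mathbb R^d$, DP-SGD computes
$$\mathbf m_t=\mathbf m_{t-1}-\eta\Big(\sum_{i\in B_t}\mathsf{clip}\big(\nabla\ell(\mathbf m_{t-1},x_i)\big)+\nabla r(\mathbf m_{t-1})+\mathcal N(0,\sigma^2I_d)\Big)$$
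and releases $\mathbf m_T$. Each example joins $B_t$ independently with probability $q$, and gradients are clipped to norm 1. Let $P_{\rm in}$ and $P_{\rm out}$ be the laws of $\mathbf m_T$ with and without one example, the *canary*.

Call an instance *non-expansive* if the noiseless update map is 1-Lipschitz for every batch that excludes the canary. This holds in the usual convex setting: the losses are convex and 1-Lipschitz, $r$ is convex, and every batch objective is $2/\eta$-smooth. The canary's own loss is unrestricted.

Write $H_\lambda(P,Q)=\sup_S\{P(S)-\lambda Q(S)\}$. The privacy curve of a pair is $\varepsilon\mapsto\max\{H_{e^\varepsilon}(P,Q),H_{e^\varepsilon}(Q,P)\}$. The heuristic $\delta_{T,q,\sigma}$ is the curve of
$$\mathsf{Binomial}(T,q)+\mathcal N(0,\sigma^2T)\quad\text{and}\quad\mathcal N(0,\sigma^2T).\tag{1}$$
Let $\delta^{\rm cvx}_{T,q,\sigma}$ be the supremum of the curves of $(P_{\rm in},P_{\rm out})$ over all non-expansive instances in all dimensions.

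**Theorem 1 (The price of convexity).** *Fix $\sigma,\mu,\varepsilon_0>0$ and $C_0>1/2$. Set*
$$q=\frac{\mu\sigma}{\sqrt T},\qquad k_-=\Big\lfloor\frac{\ln T}{30\sigma^2}\Big\rfloor,\qquad k_+=\Big\lceil\frac{C_0\ln T}{\sigma^2}\Big\rceil .$$
*For all sufficiently large $T$ and all $\varepsilon\in[0,\varepsilon_0]$,*
$$\delta_{T+k_-,q,\sigma}(\varepsilon)\le\delta^{\rm cvx}_{T,q,\sigma}(\varepsilon)\le\delta_{T+k_+,q,\sigma}(\varepsilon).$$
*The lower bound holds already for a linear loss with a smooth convex regularizer on $\mathbb R^2$.*

Inverting the curves gives the same comparison for $\varepsilon$ at any fixed $\delta\in(0,1)$.

Our second result is not asymptotic. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define $v$ by
$$(1-q)\,\Phi(z+v(z))+q\,\Phi(z+v(z)-1/\sigma)=\Phi(z).$$
Let $\Pi$ be isotonic regression, the Euclidean projection onto non-decreasing vectors. It splits the coordinates into intervals, called *blocks*, and averages within each block.

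Draw $\zeta\sim\mathcal N(0,I_T)$ and apply $v$ to each coordinate. Summing over the blocks $I$ of $\Pi v(\zeta)$, set
$$\mathcal L=\sum_I\mathcal L_I,\qquad \mathcal L_I=|I|\Big(\bar\zeta_I\bar v_I+\tfrac12\bar v_I^{\,2}\Big)-\ln\big(1+\overline{v'}_I\big).\tag{2}$$
The bars denote the averages of $\zeta_i$, $v(\zeta_i)$ and $v'(\zeta_i)$ over $i\in I$.

**Theorem 2 (A guarantee for all parameters).** *Let $T\ge1$, $q\in(0,1)$ and $\sigma>0$. Every non-expansive instance satisfies*
$$H_\lambda(P_{\rm in},P_{\rm out})\le\mathbb E\,(1-\lambda e^{-\mathcal L})_+\quad\text{for all }\lambda>0,$$
$$\mathrm{KL}(P_{\rm in}\|P_{\rm out})\le\frac{Tq^2}{2\sigma^2}+(1+\ln T)\,\Delta,$$
*where $\Delta=\mathrm{KL}\big(\mathsf{Bernoulli}(q)+\mathcal N(0,\sigma^2)\,\|\,\mathcal N(0,\sigma^2)\big)-q^2/(2\sigma^2)$.*

For comparison, the worst-case KL divergence with all iterates released is $Tq^2/(2\sigma^2)+T\Delta$. The first bound covers both directions of the privacy curve, because
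$$H_\lambda(Q,P)=1-\lambda+\lambda H_{1/\lambda}(P,Q).\tag{3}$$

The proofs are in the appendices, and the upper bounds work as follows. Any test of the last iterate can be replaced by a test of the scalar noisy gradients that only accepts more readily when mass moves later in time. Against such a test, we may postpone the canary's influence in any way we like, even by looking at future noise.

We write the transcript with the canary as $\zeta+v(\zeta)$ and postpone it to $\zeta+\Pi v(\zeta)$. This averages out the sampling fluctuations within each block. The blocks are distributed like the cycles of a random permutation, so there are about $\ln T$ of them.

### 2.1 Baselines

We compare with the two baselines of Steinke et al., in the regime of Theorem 1.

Composition converges to Gaussian DP with parameter $\mu\sigma\sqrt{e^{1/\sigma^2}-1}$ (Bu et al., 2020). It therefore charges the equivalent of about $\sigma^2(e^{1/\sigma^2}-1)T$ linear steps. At $\sigma=1/2$ this is about $13.4\,T$, while Theorem 1 charges $T+(2+o(1))\ln T$.

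The full batch approximation $\delta^{\rm full}$ is the curve of $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$. With $z=\varepsilon/\mu-\mu/2$, Theorem 1, Lemma 7 and (3) give
$$\delta^{\rm cvx}_{T,q,\sigma}(\varepsilon)=\delta^{\rm full}(\varepsilon)+\frac{q}{2\sigma^2}\,z\varphi(z)+\Theta\Big(\frac{\log T}{T}\Big).$$
The first two terms equal the heuristic up to $O(1/T)$. So, for large $T$, the full batch approximation is too optimistic when $\varepsilon>\mu^2/2$ and too pessimistic when $\varepsilon<\mu^2/2$.

## 3 Counterexamples

Let $A_t\sim\mathsf{Bernoulli}(q)$ indicate whether the canary is sampled at step $t$.

### 3.1 Warmup: Reweighting The Steps

The quadratic regularizer of Steinke et al. weights the steps geometrically. Shortening the run gives some steps weight zero. No such reweighting can produce the logarithm.

**Proposition 3.** *In the regime of Theorem 1, there is an integer $k$, independent of $T$, with the following property. For large $T$ and every non-negative unit vector $w\in\mathbb R^T$, the curve of $\langle w,A\rangle+\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\sigma^2)$ is at most $\delta_{T+k,q,\sigma}$ on $[0,\varepsilon_0]$.*

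The proof is in Appendix B.

### 3.2 Linear Loss + Soft Floor

Sampling the canary raises the variance of each increment as well as its mean. The sum of the increments gives only one look at this variance. A convex regularizer can take one look at each time scale.

Rescale so that the noise has variance 1, and let $y_t$ be the noisy canary increment. Consider
$$x_0=0,\qquad x_{t+1}=x_t-\psi_t(x_t)+y_{t+1},\qquad \psi_t(x)=\frac1t f\Big(\frac{x}{\sqrt t}\Big)\mathbf 1\{t_0\le t\le\sqrt T\}.\tag{4}$$
Here $f$ is non-decreasing and close to a multiple of $1-e^{-\sqrt2x-1}$. Each $\psi_t$ is the derivative of a convex function, and it pushes the iterate upward when it is unusually low. A walk with larger variance collects a larger push, which remains in the last iterate.

Each doubling of $t$ contributes the equivalent of $\Theta(\sigma^{-2})$ steps. As in the malicious dataset attack of Steinke et al., a second coordinate serves as a clock. Appendix D analyzes (4) and makes the clock compatible with convexity.

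## 4 Discussion & Implications

Steinke et al. offer their heuristic as a target for both theory and auditing. For non-expansive training in the regime of Theorem 1, theory can meet it up to logarithmically many steps, and an auditor can exceed it by that order and no more. The upper bound also covers canaries whose gradients depend on the current model.

Theorem 1 is asymptotic, and the required size of $T$ depends on $\sigma$, $\mu$, $\varepsilon_0$ and $C_0$. A particular run should be certified with Theorem 2 or with composition, whichever is smaller. Neither theorem applies to updates that expand distances, as neural network updates can.

## 5 Conclusion

Passing from linear to smooth convex losses costs $\Theta(\sigma^{-2}\log T)$ steps of privacy. We have not determined the constant, which lies between $1/30$ and $1/2$.

## A Proof of Theorem 2

Throughout, $b=1/\sigma$ and $\gamma_n=\mathcal N(0,I_n)$. The scalar transcripts without and with the canary are $\xi\sim\gamma_T$ and $Y=bA+\xi$.

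By joint convexity of $H_\lambda$, upper bounds may be proved conditionally on the sampling of the other examples. After dividing the iterates by $\eta\sigma$, they satisfy
$$m_t=\Xi_t(m_{t-1})+A_tg(m_{t-1})+\mathcal N(0,I_d),$$
where $\Xi_t$ is 1-Lipschitz and $\|g\|\le b$. Without the canary, the middle term is absent.

### A.1 Reduction to monotone tests

Write $y\preceq y'$ if $\sum_{s\ge t}y_s\le\sum_{s\ge t}y'_s$ for all $t$. Call $S\subseteq\mathbb R^T$ *monotone* if $y\in S$ and $y\preceq y'$ imply $y'\in S$.

**Lemma 4.** *For every Borel $E\subseteq\mathbb R^d$ there is a monotone Borel set $S$ with $P_{\rm out}(E)=\mathbb P[\xi\in S]$ and $P_{\rm in}(E)\le\mathbb P[Y\in S]$.*

*Proof.* For Borel $D\subseteq\mathbb R^d$, let $z_D(m)=\Phi^{-1}(\gamma_d(D-m))\in[-\infty,\infty]$. We use two standard facts.

(a) $z_D(m')\le z_D(m)+\|m-m'\|$, by the Neyman–Pearson lemma.

(b) If $D'$ contains every point within distance $\rho$ of a point of $D$, then $z_{D'}\ge z_D+\rho$. This is Gaussian isoperimetry (Borell, 1975).

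Set $E_T=E$, and recursively
$$E_{t-1}(y_t,\dots,y_T)=\big\{m:\ y_t+z_{E_t(y_{t+1},\dots,y_T)}(\Xi_t(m))>0\big\}.$$
These sets are jointly Borel in $(m,y)$. Let $S=\{y:m_0\in E_0(y)\}$.

We claim that $\mathbb P[m_T\in E\mid m_t=m]\le\mathbb P[m\in E_t(Y_{t+1},\dots,Y_T)]$. This is clear for $t=T$. If it holds for $t$, then by (a)
$$\mathbb P[m_T\in E\mid m_{t-1}=m]\le\mathbb E\,\Phi\big(z_{E_t}(\Xi_t(m)+A_tg(m))\big)\le\mathbb E\,\Phi\big(z_{E_t}(\Xi_t(m))+bA_t\big).$$
The right side equals $\mathbb P[m\in E_{t-1}(Y_t,\dots,Y_T)]$. Without the canary, every step is an equality. Taking $t=0$ gives both probability statements.

The order $\preceq$ is generated by two moves: increasing $y_1$, and transferring an amount $\rho\ge0$ from $y_t$ to $y_{t+1}$. The first clearly enlarges $E_0$. For the second, (a) and the Lipschitz bound on $\Xi_{t+1}$ show that $E_t(y_{t+1}+\rho,\dots)$ contains the $\rho$-neighborhood of $E_t(y_{t+1},\dots)$. By (b),
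$$E_{t-1}(y_t,y_{t+1},\dots)\subseteq E_{t-1}(y_t-\rho,y_{t+1}+\rho,\dots).$$
The recursion preserves inclusions, so $S$ is monotone. ∎

### A.2 Isotonic transport

The partial sums of $\Pi y$ form the greatest convex minorant of the partial sums of $y$. Hence
$$y\preceq\Pi y,\qquad\langle\Pi y-y,\mathbf 1\rangle=0.\tag{5}$$

We use Spitzer's (1956) combinatorial lemma in the following form. Take $n$ numbers whose non-empty subsets have distinct averages. Order them uniformly at random and group them by the blocks of $\Pi$. The resulting set partition has the law of the cycle partition of a uniform permutation. (Each cycle has exactly one rotation whose partial sums stay above their chord. Listing these rotations by increasing average is a bijection from permutations to orderings.) A uniform permutation has on average $1/t$ cycles of length $t$, and $\mathbb E\,2^{\#\text{cycles}}=n+1$.

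**Lemma 5.** *Let $u:\mathbb R\to\mathbb R$ be bounded and $C^1$, with $u'>0$. Let $\zeta\sim\gamma_n$ and $\Gamma(z)=z+\Pi u(z)$. Define $\mathcal L$ by (2) with $u$ in place of $v$. Let $\mathcal L_{[t]}$ be the summand for the fixed set $I=\{1,\dots,t\}$.*

1. *$\Gamma(\zeta)$ has an a.e. positive density $R$ relative to $\gamma_n$, and $\ln R(\Gamma(\zeta))=\mathcal L$.*
2. *With $\alpha=\mathbb Eu(\zeta_1)$ and $D(u)=\mathbb E\mathcal L_{[1]}=\mathrm{KL}(\zeta_1+u(\zeta_1)\,\|\,\gamma_1)$,*
$$\mathbb E\mathcal L\le n\alpha^2/2+(1+\ln n)\big(D(u)-\alpha^2/2\big).$$
3. *If $\mathbb Ee^{|\mathcal L_{[t]}|/s}\le2$ for all $t\le n$, then $\mathbb Ee^{|\mathcal L|/s}\le n+1$.*

*Proof.* Suppose $\Gamma(z)=\Gamma(z')$. Then
$$\langle z-z',u(z)-u(z')\rangle+\langle\Pi u(z)-\Pi u(z'),u(z)-u(z')\rangle=0.$$
The second term is non-negative because $\Pi$ projects onto a convex set. The first is positive unless $z=z'$. So $\Gamma$ is injective. It is surjective by Brouwer's theorem, since $\Gamma-\mathrm{id}$ is bounded and continuous.

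On an open set of full measure, the subset averages of $u(z)$ are distinct and the blocks are locally constant. There the Jacobian on block $I$ is the identity plus $\mathbf 1u'(z_I)^\top/|I|$, with determinant $1+\overline{u'}_I$. The exceptional set has null image because $\Gamma$ is locally Lipschitz. Changing variables proves part 1.

Each $\mathcal L_I$ is symmetric in $(\zeta_i)_{i\in I}$. By exchangeability and Spitzer's lemma, we may therefore replace the blocks by the cycles of an independent uniform permutation. Given the cycles, the summands are independent. This proves part 3 and gives $\mathbb E\mathcal L=\sum_{t\le n}t^{-1}\mathbb E\mathcal L_{[t]}$.

For the fixed set $\{1,\dots,t\}$, independence gives
$$\mathbb E[t\bar\zeta\bar u]=\mathbb E[\zeta_1u(\zeta_1)],\qquad \mathbb E[t\bar u^2]=\mathbb Eu(\zeta_1)^2+(t-1)\alpha^2.$$
Concavity of the logarithm then gives $\mathbb E\mathcal L_{[t]}\le D(u)+(t-1)\alpha^2/2$. Finally, $D(u)-\alpha^2/2$ is non-negative, since it is the KL divergence to $\mathcal N(\alpha,1)$. Summing over $t$ proves part 2. ∎

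**Lemma 6.** *Let $W$ be bounded and non-constant, and let $F(x)=\mathbb E\Phi(x-W)$. Then $v(z)=F^{-1}(\Phi(z))-z$ is smooth, $|v|\le\|W\|_\infty$, and $v'>0$.*

*Proof.* The bound follows from $\Phi(x-\|W\|_\infty)\le F(x)\le\Phi(x+\|W\|_\infty)$. The function $\varphi\circ\Phi^{-1}$ is strictly concave. At $x=z+v(z)$, Jensen's inequality therefore gives $F'(x)<\varphi(\Phi^{-1}(F(x)))=\varphi(z)$. So $1+v'(z)=\varphi(z)/F'(x)>1$. ∎

*Proof of Theorem 2.* Take $W=bA_1$, so that $Y$ has the law of $\zeta+v(\zeta)$. By (5), this vector is $\preceq\Gamma(\zeta)$. Lemmas 4–6 give
$$H_\lambda(P_{\rm in},P_{\rm out})\le H_\lambda(\Gamma(\zeta),\gamma_T)=\mathbb E(1-\lambda e^{-\mathcal L})_+.$$
Since $\mathrm{KL}(P\|Q)=\int_0^\infty\big(H_\lambda(P,Q)-(1-\lambda)_+\big)\,d\lambda/\lambda$, the KL bound follows from part 2 of Lemma 5 with $\alpha=bq$. ∎

## B Expansion of the Heuristic

From now on $bq=\mu/\sqrt T$, and $\lambda\in[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Implicit constants may depend on the fixed parameters, but not on $T$, $\lambda$ or the instance. Let $h_t(\lambda)$ be $H_\lambda$ of the pair (1) with $t$ steps. By (3), it suffices to compare $H_\lambda(P_{\rm in},P_{\rm out})$ with $h_{T+k}(\lambda)$ on this range.

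Define
$$c_*=\frac{\ln\lambda}{\mu}+\frac\mu2,\qquad a=\varphi(c_*-\mu)=\lambda\varphi(c_*),\qquad\kappa=b^2q(1-q),\qquad\mathsf d(c)=\min\{1,|c-c_*|\}.$$
Write $\Phi(\mu-c)-\lambda\Phi(-c)=g_*-j(c)$, where $g_*$ is the value at $c_*$. The derivative $j'(c)=\varphi(c)(e^{\mu c-\mu^2/2}-\lambda)$ has the sign of $c-c_*$, and $j''(c_*)=\mu a$. So there are constants $c_1,C>0$ such that, on $[-\infty,\infty]$,
$$j\ge c_1\mathsf d^2,\qquad j\ge\tfrac12\mu a\,\mathsf d^2-C\mathsf d^3.\tag{6}$$

**Lemma 7.** *For $0\le k=O(\log T)$,*
$$h_{T+k}(\lambda)=g_*+\frac{\kappa a}{2}(c_*-\mu)+\frac{a\mu}{2T}\,k+O(1/T).$$
*Thresholding the normalized sum at $c_*$ attains this value up to $O(1/T)$.*

*Proof.* For a non-negative unit vector $w$ of any length, let $U_w=b\langle w,A\rangle$ and $\mu_w=\mathbb EU_w$. Its variance is $\kappa$. Its third and fourth central moments are $O(q\|w\|_\infty+q^2)$. Taylor's theorem gives, uniformly in $c$,
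$$\mathbb E\Phi(U_w-c)=\Phi(\mu_w-c)+\tfrac\kappa2\Phi''(\mu_w-c)+O(q\|w\|_\infty+q^2).\tag{7}$$
The likelihood ratio of $U_w+\mathcal N(0,1)$ to $\mathcal N(0,1)$ is increasing, so threshold tests are optimal. For equal weights on $T+k$ steps, threshold $c$ has value
$$g_*-j(c)+\Big[\tfrac\kappa2\Phi''(\mu-c)+\frac{\mu k}{2T}\varphi(\mu-c)\Big]+O(1/T).$$
The bracket differs from its value at $c_*$ by $O(q\,\mathsf d(c))$. By (6), optimizing over $c$ gains only $O(q^2)$. ∎

Thus one extra step is worth $a\mu/(2T)$.

*Proof of Proposition 3.* Put $\rho=\|w-\mathbf 1/\sqrt T\|\le\sqrt2$. Then $\mu_w=\mu(1-\rho^2/2)$ and $\|w\|_\infty\le T^{-1/2}+\rho$. For some constant $c_2>0$,
$$\Phi(\mu_w-c)-\lambda\Phi(-c)\le g_*-c_2\big(\mathsf d(c)^2+\rho^2\big).$$
When $\mathsf d(c)=1$, this follows from (6). When $\mathsf d(c)<1$, we also use $\Phi(\mu-c)-\Phi(\mu_w-c)=\Omega(\rho^2)$.

The remaining terms of (7) exceed $\frac{\kappa a}2(c_*-\mu)$ by at most $O(q\,\mathsf d(c)+q\rho+1/T)$. Every threshold therefore has value at most $h_T(\lambda)+O(1/T)$. Lemma 7 completes the proof. ∎

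## C Upper Bound in Theorem 1

Let $U=b\sum_tA_t/\sqrt T$, which has mean $\mu$. We will use the elementary inequality
$$\big|r\ln r-r+1-\tfrac12(r-1)^2\big|\le|r-1|^3\qquad(r\ge0).\tag{8}$$

### C.1 A nearly Gaussian transcript

**Lemma 8.** *Fix an integer $L\ge1$. There is a random vector $Z\in\mathbb R^T$, determined by $(A,\xi)$, with the following properties. Constants may depend on $L$.*

1. *Except with probability $O(1/T)$, we have $Y\preceq Z+bq\mathbf 1$, and the two sides have equal sums.*
2. *$\mathrm{Var}(\mathbb E[U\mid Z])=O(1/T)$.*
3. *The density $R$ of $Z$ relative to $\gamma=\gamma_T$ satisfies $\mathbb E_\gamma|R-1|^3=O(1/T)$ and*
$$\mathbb E_\gamma[R\ln R]\le\tfrac12q^2L^2\big(e^{b^2/L}-1-b^2/L\big)\ln T+O(1/T).$$

*Proof.* **Delaying by one window.** Split time into windows $0,\dots,n$ of length $L$, followed by between 1 and $L$ leftover steps. For $1\le j\le n$, let $K_j$ count the canary's appearances in window $j-1$, and spread them evenly over window $j$. Move all remaining appearances to step $T$. The resulting vector $\tilde A$ satisfies $A\preceq\tilde A$, with equal sums.

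Let $\tilde Y=b(\tilde A-q\mathbf 1)+\xi$ and $\beta=b/\sqrt L$. In a suitable orthonormal basis, $\tilde Y$ has independent coordinates of three kinds:

- the normalized window sums $X_j=\beta(K_j-qL)+\mathcal N(0,1)$, for $1\le j\le n$;
- contrasts within those windows, which are standard normal;
- at most $2L$ boundary coordinates, from window 0 and the leftover steps.

Each coordinate has the form $W+\mathcal N(0,1)$ with $|W|\le C$ and $\mathbb E|W|\le Cq$. Its density $p(x)=\mathbb Ee^{Wx-W^2/2}$ relative to $\gamma_1$ satisfies
$$|p(x)-1|\le Cqe^{C|x|},\qquad|\ln p(x)|\le C(1+|x|).\tag{9}$$
In particular, each boundary coordinate has $\|p-1\|_{L^3(\gamma_1)}=O(q)$ and KL divergence $O(q^2)$.

The vector $Z$ will be a function of $\tilde Y$. The quantity $\mathbb E[\sum_tA_t\mid\tilde Y]$ is a sum of $n+1$ independent posterior means. By Bayes' rule, each is at most $Cqe^{C|x|}$ at observation $x$. Their sum has variance $O(Tq^2)=O(1)$, which gives part 2.

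**Transporting the window sums.** Let $W=\beta(K_1-qL)$, with $p$ as above and $F,v$ as in Lemma 6. Write $X_j=\zeta_j+v(\zeta_j)$, so that $\zeta\sim\gamma_n$. At $x=z+v(z)$,
$$|\Phi(x)-\Phi(z)|=|\Phi(x)-F(x)|\le Cq\,\varphi(x)e^{C|x|}.$$
Since $|v|\le C$, the mean value theorem gives $|v(z)|\le Cqe^{C|z|}$. We also have
$$1+v'(z)=e^{zv(z)+v(z)^2/2}/p(x).\tag{10}$$

Let $M=4\sqrt{\ln T}$. Choose a smooth $\chi:\mathbb R\to(-M-1,M+1)$ that is the identity on $[-M,M]$ and has $0<\chi'\le1$. Put $u=v\circ\chi$ and $\theta=T^{-2/5}$. For large $T$, the preceding bounds give $|u|\le\theta$ and $0<u'\le\theta$. Since $\mathbb Ev(\zeta_1)=0$, we have $\mathbb Eu(\zeta_1)=O(T^{-8})$.

Obtain $Z$ from $\tilde Y$ by replacing $(X_1,\dots,X_n)$ with $\zeta+\Pi u(\zeta)$. Except with probability $O(T^{-7})$, all $|\zeta_j|\le M$. The change in the window sums is then $\Pi v(\zeta)-v(\zeta)$, which has sum zero and non-negative suffix sums by (5). Spreading it evenly within the windows preserves both properties. This proves part 1.

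**Estimating the density.** We have $p(x)-1=qL(e^{\beta x-\beta^2/2}-1-\beta x)+O(q^2e^{C|x|})$. By (8),
$$D(v)=\mathbb E_{\gamma_1}[p\ln p]=\tfrac12q^2L^2(e^{\beta^2}-1-\beta^2)+O(q^3).$$
The integrands defining $D(u)$ and $D(v)$ agree on $[-M,M]$. Both are $O(1+|z|)$ by (9) and (10), so $D(u)=D(v)+O(T^{-7})$. Part 2 of Lemma 5 and additivity of KL now give the bound on $\mathbb E_\gamma[R\ln R]$.

For the third moment, fix $t\le n$ and take averages over $\{1,\dots,t\}$. Put $N=\sqrt t\,\bar\zeta$ and $N'=\sqrt t\,\bar u/\theta$. Then $|\mathcal L_{[t]}|\le\theta(N^2+N'^2+1)$. Here $N$ is standard normal, and $N'$ is sub-Gaussian with absolute constants by Hoeffding's inequality. Part 3 of Lemma 5 gives
$$\mathbb Ee^{|\mathcal L|/(C\theta)}\le n+1.$$
Hence the density $R_0$ of the new window sums satisfies
$$\mathbb E_{\gamma_n}|R_0-1|^3=\mathbb E\big[e^{-\mathcal L}|e^{\mathcal L}-1|^3\big]\le\mathbb E\big[|\mathcal L|^3e^{2|\mathcal L|}\big]=O(1/T).$$
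In the last step, the event $|\mathcal L|>T^{-1/3}$ contributes at most $(n+1)e^{-\Omega(T^{1/15})}$.

Finally, $R$ is the product of $R_0$ and at most $2L$ boundary densities. These factors are independent under $\gamma$, and each is within $O(T^{-1/3})$ of 1 in $L^3$. So is their product. ∎

### C.2 From the transcript to the privacy curve

By Lemma 4, it suffices to bound $\mathbb P[Y\in S]-\lambda\mathbb P[\xi\in S]$ for monotone $S$. Let $y^\perp$ be the component of $y$ orthogonal to $\mathbf 1$, and define
$$c_S(y)=\inf\{c:\ y^\perp+c\mathbf 1/\sqrt T\in S\}\in[-\infty,\infty].$$
Integrating out the noise in direction $\mathbf 1$ gives
$$\mathbb P[Y\in S]=\mathbb E\Phi(U-c_S(Y)),\qquad\mathbb P[\xi\in S]=\mathbb E\Phi(-c_S(\xi)).$$
By part 1 of Lemma 8, $c_S(Z)\le c_S(Y)$ except with probability $O(1/T)$. Put $K(x,c)=\Phi(x-c)-\Phi(x-c_*)$. The constant threshold $c_*$ has value at most $h_T(\lambda)$, so
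$$\mathbb P[Y\in S]-\lambda\mathbb P[\xi\in S]\le h_T(\lambda)+\mathbb EK(U,c_S(Z))-\lambda\,\mathbb EK(0,c_S(\xi))+O(1/T).\tag{11}$$

We first replace $U$ by its mean. The functions $K$, $\partial_xK$ and $\partial_x^2K$ are bounded in absolute value by $\mathsf d(c)$. Taylor's theorem and Cauchy–Schwarz give
$$\mathbb EK(U,c_S(Z))\le\mathbb EK(\mu,c_S(Z))+\Big(\big\|\mathbb E[U-\mu\mid Z]\big\|_2+\big\|(U-\mu)^2\big\|_2\Big)\big\|\mathsf d(c_S(Z))\big\|_2.$$
The parenthesis is $O(T^{-1/2})$, by part 2 of Lemma 8 and the binomial fourth moment. Fix $0<\nu\le\min\{1,c_1/2\}$ and let $K_\nu=K(\mu,\cdot)+\nu\mathsf d^2$. By the AM–GM inequality, the right side of (11) is at most
$$h_T(\lambda)+\mathbb E_\gamma\big[R\,K_\nu(c_S)-\lambda K(0,c_S)\big]+O_\nu(1/T).\tag{12}$$

We bound the integrand pointwise. For $r\ge0$ and any $c$,
$$rK_\nu(c)-\lambda K(0,c)=(r-1)K_\nu(c)-j(c)+\nu\mathsf d(c)^2.$$
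This is at most $2|r-1|\mathsf d-c_1\mathsf d^2/2$, so it is negative unless $\mathsf d\le4|r-1|/c_1$. In that case, (6) and $|K_\nu|\le a\mathsf d+C\mathsf d^2$ bound it by
$$a|r-1|\mathsf d-\Big(\frac{\mu a}2-\nu\Big)\mathsf d^2+C|r-1|^3\le\frac{a^2}{\mu a-2\nu}\cdot\frac{(r-1)^2}{2}+C|r-1|^3.$$
Substituting into (12), and using (8) and part 3 of Lemma 8, gives
$$H_\lambda(P_{\rm in},P_{\rm out})\le h_T(\lambda)+\frac{a^2}{\mu a-2\nu}\cdot\frac{\mu^2L^2}{2b^2}\Big(e^{b^2/L}-1-\frac{b^2}L\Big)\frac{\ln T}{T}+O_{L,\nu}(1/T).$$
As $L\to\infty$ and $\nu\to0$, the coefficient of $\ln T/T$ tends to $\frac{a\mu}2\cdot\frac{b^2}2$, uniformly in $\lambda$. Since $C_0>1/2$, we can fix $L$ and $\nu$ so that it stays below $\frac{a\mu}2C_0b^2$ by a fixed margin. Lemma 7 then gives $H_\lambda(P_{\rm in},P_{\rm out})\le h_{T+k_+}(\lambda)$ for large $T$. ∎

## D Lower Bound in Theorem 1

### D.1 Choice of the floor

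For $f\in L^2(\gamma_1)$ of mean zero, let $\hat f_i$ be its coefficients in the orthonormal Hermite basis. Set
$$V(f)=\sum_{i\ge1}\frac4i\hat f_i^2,\qquad\mathcal J(f)=-\sqrt2\,b\hat f_2-V(f).$$
The function $f_0(x)=\frac b{15}(1-e^{-\sqrt2x-1})$ is increasing and has mean zero. Since $\sum_{i\ge1}2^i/(i\cdot i!)<3.7$,
$$\mathcal J(f_0)=\frac{b^2}{225}\Big(30-4\sum_{i\ge1}\frac{2^i}{i\cdot i!}\Big)>\frac{b^2}{15}.$$
The functional $\mathcal J$ is continuous in $L^2$. So we may cut off $f_0'$ smoothly and recenter, obtaining a non-decreasing $f$ of mean zero with $\mathcal J(f)>b^2/15$. This $f$ and all its derivatives are bounded, and $\mathbb E_{\gamma_1}f''=\sqrt2\hat f_2$. Use it in (4), with a constant $t_0\ge1$ large enough that $\psi_t'\le1$.

### D.2 Moments of the total push

Let $n=\lfloor\sqrt T\rfloor$, $X_t=y_1+\dots+y_t$ and $X=X_n$. Then $x_T=X_T-G$, where $G=\sum_{t\le n}\psi_t(x_t)$ depends only on $y_1,\dots,y_n$. Deterministically, $|G|=O(\ln T)$ and $|x_t-X_t|=O(\ln(t+1))$. Write $\mathbb E_0$ for expectation when $y=\xi$, and $\mathbb E_1$ when $y=Y$. All $L^p$ norms below refer to $\mathbb E_0$.

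**Second moment.** Since $\psi_t'=O(t^{-3/2})$, we have $G=\sum_t\psi_t(X_t)+O(1)$. For $s<t$, Mehler's formula gives
$$\mathbb E_0\big[f(X_s/\sqrt s)f(X_t/\sqrt t)\big]=\sum_i\hat f_i^2(s/t)^{i/2}.$$
Summing, with $\sum_{t>s}t^{-1-i/2}\le\frac2is^{-i/2}$, yields
$$\mathbb E_0G^2\le V(f)\ln n+O(\sqrt{\ln T}).\tag{13}$$

**Change in the mean.** Put $J_{s,t}=\partial x_t/\partial y_s=\prod_{s\le i<t}(1-\psi_i'(x_i))$. Then $\partial_sG=1-J_{s,n+1}$, and so
$$\partial_s^2G=\sum_{t=s}^n\psi_t''(x_t)\,J_{s,t}\prod_{s\le i\le n,\ i\ne t}(1-\psi_i'(x_i)).$$
Both products are $1+O(s^{-1/2})$. Also $\psi_t''=O(t^{-2})$ and $\psi_t'''=O(t^{-5/2})$. Hence, uniformly in $y$ and $\rho\in[0,b]$,
$$\partial_s^2G(y+\rho e_s)=\sum_{t=s}^n\psi_t''(X_t)+O\big(s^{-3/2}\ln(s+1)\big).$$
Let $Q_s=e^{by_s-b^2/2}-1$. The Gaussian shift formula and integration by parts give
$$\mathbb E_0[G(Q_s-by_s)]=\mathbb E_0[G(y+be_s)-G(y)-b\,\partial_sG(y)].$$
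Apply Taylor's theorem, sum over $s$, and use $\mathbb E_0\psi_t''(X_t)=\sqrt2\hat f_2/t^2$ for $t_0\le t\le n$. This gives
$$\sum_{s\le n}\mathbb E_0[G(Q_s-by_s)]=\frac{b^2\hat f_2}{\sqrt2}\ln n+O(1).$$

The likelihood ratio of the first $n$ increments is $\Lambda=\prod_{s\le n}(1+qQ_s)$. The terms of its expansion are orthogonal, and $nq^2=O(T^{-1/2})$. Therefore
$$\|\Lambda-1\|_2=O(T^{-1/4}),\qquad\Big\|\Lambda-1-q\sum_sQ_s\Big\|_2=O(T^{-1/2}).$$
Together with (13), this yields $\mathbb E_1G^2=O(\ln T)$ and
$$\mathbb E_1G-\mathbb E_0G=\frac\mu{\sqrt T}\Big(\mathbb E_0[GX]+\frac{b\hat f_2}{\sqrt2}\ln n+O(\sqrt{\ln T})\Big).\tag{14}$$

### D.3 The attack

The attack accepts when $x_T>c_*\sqrt T$. Define
$$F_1(x)=\mathbb P\Big[x+\sum_{t>n}Y_t>c_*\sqrt T\Big],\qquad F_0(x)=\lambda\,\mathbb P\Big[x+\sum_{t>n}\xi_t>c_*\sqrt T\Big].$$
Its value is $\mathbb E_1F_1(X-G)-\mathbb E_0F_0(X-G)$. With $G$ replaced by zero, this would be $h_T(\lambda)+O(1/T)$, by Lemma 7.

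Condition on the binomial count after step $n$ and differentiate. Its normalized mean is $\mu+O(T^{-1/2})$ and its normalized variance is $O(T^{-1/2})$. So, for $i\in\{0,1\}$,
$$F_i'(0)=\frac a{\sqrt T}+O(T^{-1}),\qquad F_i''(0)=\frac{a(c_*-i\mu)}T+O(T^{-3/2}),\qquad\sup|F_i'''|=O(T^{-3/2}).$$
With $N=G^2/2-GX$, Taylor's theorem gives
$$F_i(X-G)-F_i(X)=-\frac{aG}{\sqrt T}+\frac{a(c_*-i\mu)}TN+O\Big(\frac{|G|}T+\frac{|G|(X^2+G^2)}{T^{3/2}}\Big).$$
Since $\mathbb E_iX^4=O(T)$, the remainder has expectation $O(\sqrt{\ln T}/T)$ under both laws.

Next, $\|G\|_4\le(\|G\|_2\|G\|_\infty)^{1/2}=O(\ln^{3/4}T)$ and $\|X\|_4=O(T^{1/4})$. Hence
$$|\mathbb E_1N-\mathbb E_0N|\le\|\Lambda-1\|_2\|N\|_2=O(\ln^{3/4}T).$$
The attack therefore exceeds $h_T(\lambda)$ by
$$-\frac a{\sqrt T}(\mathbb E_1G-\mathbb E_0G)-\frac{a\mu}T\,\mathbb E_0N+o\Big(\frac{\ln T}T\Big).$$
When we substitute (14), the terms $\mathbb E_0[GX]$ cancel. By (13), the excess is at least
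$$\frac{a\mu}{2T}\big(\mathcal J(f)-o(1)\big)\ln n.$$
Since $\mathcal J(f)>b^2/15$ and $\ln n=\frac12\ln T+o(1)$, Lemma 7 shows that the attack's value exceeds $h_{T+k_-}(\lambda)$ by $\Omega(\ln T/T)$, uniformly in $\lambda$.

### D.4 A single convex regularizer

It remains to realize (4) with a regularizer that does not depend on time. Fix $T$, and let $\Psi_t(x)=\int_0^x\psi_t$. Choose a smooth $\omega:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals 1 near 0.

On $\mathbb R^2$, start at the origin with $\eta=b$. Give the canary the loss $\ell(x,z)=-x$, and give all other examples zero loss. For a large parameter $M$, define $r$ by
$$\eta\,r(x,z)=\omega(x/M)\sum_{t=t_0}^n\omega(z/M-t)\,\Psi_t(x)-Mz+\frac{C_T}{2M}(x^2+z^2).$$
On the support of the first term, $|\Psi_t(x)|=O(M)$. So the Hessian of that term is a diagonal matrix with entries in $[0,1]$, plus an error that is uniformly $O(1/M)$. Choose $C_T$, independent of $M$, to dominate this error. For large $M$, the Hessian of $\eta r$ then lies between $0$ and $2I$. The regularizer is convex and the instance is non-expansive.

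Fix the sampling and the noise, and let $M\to\infty$. By induction on $t$, the second coordinate divided by $M$ tends to $t$, and the first coordinate tends to $x_t$ from (4). The law of $x_T$ has no atoms, so the distribution functions converge uniformly, both with and without the canary. For large $M$, the attack on this instance therefore has value at least $h_{T+k_-}(\lambda)$ for every $\lambda\in[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Together with (3), this proves the lower bound. ∎
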